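\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Optimal Neural Tangent Kernel Regression\\ under Pure and Approximate Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

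\begin{document}
\maketitle

\begin{abstract}
A published predictor can expose the records it was trained on. Gu, Liang, Sha, Shi and Song gave a differentially private (DP) algorithm for regression with the quadratic Neural Tangent Kernel (NTK). Their guarantee needs a very wide network, a nonsingular kernel matrix, very close neighboring datasets and $\delta>0$. We remove these four requirements and determine the optimal uniform error of the released predictor up to an absolute constant, for every width, ridge parameter and neighbor distance. We also determine the optimal error at each test point in a range that includes theirs. Our bound is smaller than theirs by a factor of order at least $d\sqrt n$, for $n$ records in dimension $d$. Under pure DP, the optimum is attained by adding a difference of two Wishart matrices to the optimality conditions of the regression. This saves a factor $\sqrt d$ over Euclidean output perturbation: the model has order $d^2$ parameters, but costs as much to privatize as a mean in $\R^d$.
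\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are routinely fitted to personal data, and their predictions can reveal that data. Differential Privacy (DP) \cite{dr14} limits this leakage at a cost in accuracy. The Neural Tangent Kernel (NTK) \cite{jgh18} replaces the training of a wide network by a kernel regression, so it offers a setting in which one may hope to compute this cost.

Gu, Liang, Sha, Shi and Song \cite{gls+24} studied the NTK of a two-layer network with quadratic activation, and called two datasets neighbors if one covariate moves by at most $\beta$. For unit data radius and weight variance, their main theorem (Theorem 4.4 there) bounds the error at a test point by
\begin{align}\label{eq:old}
O\Big(\frac{d\beta}{\epsilon(\eta_{\min}+\lambda)}\log\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)+\frac{\rho\, d\,\eta_{\max}}{(\eta_{\min}+\lambda)^2}\Big).
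\end{align}
Here the budget is split evenly between their two noise sources, $\lambda$ is the ridge parameter, $[\eta_{\min},\eta_{\max}]$ contains the spectrum of the kernel matrix, and $\rho$ is a sampling error. The theorem assumes $\delta>0$, width $\Omega(nd/\beta^2)$ and $\beta=O(\epsilon\eta_{\min}/(n\log(1/\delta)))$. Its privacy claim holds with high probability over the weights.

General perturbation methods \cite{cms11,hrw13} also apply to this problem, but they do not tell us the best possible error. Under pure DP, they also pay for all $d(d+1)/2$ parameters of the model.

\medskip\noindent{\bf Our contributions.}
We give algorithms and lower bounds that match. Scale the kernel so that its largest value is $1$, let $\ell=\min\{d,\log(\epsilon/\delta)\}$, and define $R$ and $S$ from $\Lambda=\lambda$ by this table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc}
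 & $\Lambda\le1$ & $1\le\Lambda\le n$ & $\Lambda\ge n$\\\hline
$R$ & $\sqrt{n/\Lambda}$ & $\sqrt{n/\Lambda}$ & $n/\Lambda$\\
$S$ & $\sqrt n/\Lambda$ & $\sqrt n/\Lambda^{3/2}$ & $1/\Lambda$
\end{tabular}
\end{center}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]
Fix any width and any nonzero choice of weights. Let $\epsilon\le1$ and $0\le\delta\le\epsilon/(4d)$. The least worst-case error with which an $(\epsilon,\delta)$-DP algorithm can release NTK regression at all test points simultaneously is
\begin{align*}
\Theta\Big(\frac1n\min\Big\{R,\ \frac{\beta S\sqrt{d\ell}}{\epsilon}\Big\}\Big).
\end{align*}
If $\beta S\ell/\epsilon$ is at most a small multiple of $R$, the least error at each individual test point is $\Theta(\beta S\sqrt\ell/(n\epsilon))$. The upper bounds hold with $\Lambda=\lambda+\eta_{\min}$ when an eigenvalue bound $\eta_{\min}$ is known.
\end{theorem}

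Since $S\le\sqrt n/\Lambda$, this deletes the second term of \eqref{eq:old} and divides the first by $\Omega(d\sqrt{n\log(\epsilon/\delta)})$. Privacy holds for all weights and all datasets. The choice $\beta=2$ gives ordinary replace-one DP. The main new ingredients are the pure DP algorithm and the lower bounds. When $\log(\epsilon/\delta)\le d$, we use the known Gaussian output perturbation, and our contribution is its sharp calibration and the proof that it is optimal.

\medskip\noindent{\bf Roadmap.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the results. Section~\ref{sec:overview} presents the algorithms and the ideas behind them. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

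\noindent{\bf Private Kernel Regression.}
Output and objective perturbation are developed in \cite{cms11}, and Hall, Rinaldo and Wasserman \cite{hrw13} release a function by adding a Gaussian process. The closest sensitivity bound to ours is due to Maciazek \cite{m26}: for bounded kernels under replacement of a record, it is $O(\lambda^{-1/2}+\sqrt n/\lambda)$. For $\beta=2$ and $\lambda\le1$ this has the order of our $\beta S$. Our bound also captures $\beta$, $\eta_{\min}$ and the faster decay at large $\lambda$. Output perturbation for interpolation with well-conditioned random features is studied in \cite{l+24}. Kasiviswanathan and Rudelson \cite{kr15} prove lower bounds for releasing the coefficients of kernel ridge regression under attribute privacy. Lee, Park and Ahn \cite{lpa25} obtain minimax excess risk under approximate DP and distributional assumptions. Like \cite{gls+24}, we instead measure the distance to the non-private predictor on an arbitrary dataset.

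\medskip\noindent{\bf Matrix Noise for Pure Privacy.}
D'Orsi and Novikov \cite{dn25}, and later d'Orsi, Novikov and McKelvie \cite{dnm26}, obtain optimal pure DP covariance release from the nuclear-norm case of the $K$-norm mechanism \cite{ht10}. They need the released matrix to have small nuclear-norm sensitivity. Our matrix is the solution of a data-dependent linear system, so we apply that geometry to the equations. This extends the $K$-norm gradient mechanism of Reimherr and Awan \cite{ra19} to a primal--dual system. One-sided Wishart noise gives approximate DP \cite{s15}; we use a difference of two Wishart matrices.

\medskip\noindent{\bf Lower Bound Techniques.}
We use fingerprinting \cite{buv14} in the form given in \cite{dss+15,bsu17}, with the group privacy argument of Steinke and Ullman \cite{su16}. We hide a linear statistic in an off-diagonal block of a second-moment matrix, as is done in \cite{dnm26}. The new step is to construct regression datasets that amplify this block by the factor $S$.

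\section{Preliminary}\label{sec:prelim}

We give notation in Section~\ref{sec:notation} and recall DP in Section~\ref{sec:dp}. Sections~\ref{sec:ntk} and~\ref{sec:reg} describe the kernel and the regression of \cite{gls+24}.

\subsection{Notations}\label{sec:notation}
Let $\Ball$ be the unit ball of $\R^d$. Let $\Sym$ be the Euclidean space of symmetric $d\times d$ matrices with $\langle A,A'\rangle=\tr(AA')$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ and all asymptotic notation refer to positive absolute constants. Logarithms are natural. Algorithms use exact real arithmetic and exact Gaussian and Laplace samples.

\subsection{Differential Privacy}\label{sec:dp}
\begin{definition}[Differential privacy, \cite{dr14}]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\D')\in\mathcal O]+\delta$ for all neighbors $\D,\D'$ and all events $\mathcal O$. The case $\delta=0$ is called pure DP.
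\end{definition}
For a function-valued output, the events are generated by evaluations. Post-processing preserves DP. If two datasets are joined by $G$ neighbor steps, iterating the definition gives the same inequality with parameters $(G\epsilon,\delta e^{G\epsilon}/\epsilon)$. This is called group privacy.

\subsection{Neural Tangent Kernel}\label{sec:ntk}
\begin{definition}[Quadratic NTK, \cite{gls+24}]
For public weights $w_1,\dots,w_m\in\R^d$, not all zero, let $W=\frac1m\sum_jw_jw_j^\top$ and
\begin{align*}
\K(x,z)=\frac1m\sum_{j=1}^m\big\langle\langle w_j,x\rangle x,\langle w_j,z\rangle z\big\rangle=(x^\top Wz)(x^\top z).
\end{align*}
\end{definition}

We take all training and test points in $\Ball$, and $\|W\|=1$. This is only a choice of units. For data of radius $B$, divide the points and $\beta$ by $B$, divide $W$ by $\|W\|$, and divide $\lambda$ and $\eta_{\min}$ by $\|W\|B^4$. The predictions do not change.

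Let $1=\mu_1\ge\dots\ge\mu_d\ge0$ be the eigenvalues of $W$, and use its eigenvectors as coordinates. The map $T(M)=(WM+MW)/2$ on $\Sym$ multiplies entry $(s,t)$ by $(\mu_s+\mu_t)/2\in[0,1]$. Define
\begin{align*}
\phi(x)=T^{1/2}(xx^\top),\qquad p_M(x)=x^\top T(M)x=\langle T^{1/2}M,\phi(x)\rangle.
\end{align*}
Then $\K(x,z)=\langle\phi(x),\phi(z)\rangle$. For $x,z\in\Ball$ we have $\|\phi(x)\|_F\le1$ and
\begin{align}\label{eq:basic}
\|\phi(x)-\phi(z)\|_F\le\|xx^\top-zz^\top\|_*\le2\|x-z\|_2,\qquad \sup_{\Ball}|p_M|=\|T(M)\|\le\|T^{1/2}M\|_F.
\end{align}

\subsection{NTK Regression}\label{sec:reg}
A dataset is $\D=((x_i,y_i))_{i\le n}\in(\Ball\times[-1,1])^n$, with label vector $Y$. Let $\Phi:\Sym\to\R^n$ have rows $\phi(x_i)$, so the kernel matrix is $K=\Phi\Phi^\top$.

\begin{definition}[NTK regression, \cite{gls+24}]
For $\lambda>0$, let $\alpha_\D=(K+\lambda I)^{-1}Y$, $M_\D=\sum_i(\alpha_\D)_ix_ix_i^\top$ and $\theta_\D=T^{1/2}M_\D=\Phi^\top\alpha_\D$. The predictor is
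\begin{align*}
f_K^*(x)=\frac1n\sum_{i=1}^n(\alpha_\D)_i\K(x,x_i)=\frac1np_{M_\D}(x)=\frac1n\langle\theta_\D,\phi(x)\rangle.
\end{align*}
\end{definition}

Fix a public $\eta\in[0,1]$, which plays the role of $\eta_{\min}$. A dataset is \emph{admissible} if $K\succeq\eta I$. We require privacy on all datasets and accuracy on admissible ones. For $\eta=0$, every dataset is admissible.

\section{Main Results}\label{sec:main}

We first define neighbors, errors and the parameters of the bounds. We then state the privacy, utility and lower bound lemmas, and combine them.

\begin{definition}[$\beta$-close neighbors]
Two datasets are neighbors if they differ in one record $i$ only, and $\|x_i-x_i'\|_2\le\beta$ and $|y_i-y_i'|\le\beta$.
\end{definition}
In \cite{gls+24}, the labels are signs and do not change. Our lower bounds use only neighbors of that kind, so every result holds for both definitions.

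\begin{definition}[Optimal errors]
An algorithm that releases $\wt f:\Ball\to\R$ has uniform error $E$ if
\begin{align*}
\Pr\Big[\max_{x\in\mathcal Z}|\wt f(x)-f_K^*(x)|>E\Big]\le1/50
\end{align*}
for every admissible dataset and every finite $\mathcal Z\subset\Ball$. It has pointwise error $E$ if this holds whenever $|\mathcal Z|=1$. Let $E_{\rm unif}$ and $E_{\rm pt}$ be the infima of these errors over all $(\epsilon,\delta)$-DP algorithms.
\end{definition}

\begin{condition}[Standing conditions]\label{cond:standing}
Throughout, $n\ge4$, $d\ge3$, $\beta\in(0,2]$, $\epsilon\in(0,1]$ and $0\le\delta\le\epsilon/(4d)$. We use these parameters:
\begin{itemize}
\item $\Lambda=\lambda+\eta$ and $\ell=\min\{d,\log(\epsilon/\delta)\}$, with $\ell=d$ for $\delta=0$.
\item $R=\min\{\sqrt{n/\Lambda},n/\Lambda\}$, $N=\min\{n,\max\{\sqrt\Lambda,\Lambda\}\}$ and $S=R/N$.
\item $\tau=\beta/(\epsilon N)$, so that $\tau R=\beta S/\epsilon$.
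\end{itemize}
\end{condition}

\subsection{DP Guarantees for NTK Regression}
\begin{lemma}[DP guarantees, proved in Section~\ref{app:dp}]\label{lem:dp}
Algorithm~\ref{alg:gauss} is $(\epsilon,\delta)$-DP for $\delta>0$, and Algorithm~\ref{alg:pure} is $(\epsilon,0)$-DP.
\end{lemma}

\subsection{Utility Guarantees for NTK Regression}
\begin{lemma}[Utility guarantees, proved in Section~\ref{app:utility}]\label{lem:utility}
There is an absolute constant $c_0>0$ with the following property. Fix an admissible dataset, $x\in\Ball$ and $\gamma\in(0,1/2]$, and let $t=\log(1/\gamma)$. Each part below holds with probability at least $1-\gamma$.
\begin{itemize}
\item {\bf Part 1.} If $\delta>0$, the output of Algorithm~\ref{alg:gauss} satisfies
\begin{align*}
|\wt f(x)-f_K^*(x)|\le\frac{C\tau R}n\sqrt{t\log(\epsilon/\delta)},\qquad
\sup_\Ball|\wt f-f_K^*|\le\frac{C\tau R}n\sqrt{(d+t)\log(\epsilon/\delta)}.
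\end{align*}
\item {\bf Part 2.} If $\tau(d+t)\le c_0$, Algorithm~\ref{alg:pure} stops after its first trial, and
\begin{align*}
|\wt f(x)-f_K^*(x)|\le\frac{C\tau R}n(\sqrt{dt}+t),\qquad
\sup_\Ball|\wt f-f_K^*|\le\frac{C\tau R}n(d+t).
\end{align*}
\end{itemize}
\end{lemma}
Algorithm~\ref{alg:gauss} and each trial of Algorithm~\ref{alg:pure} take time polynomial in $n,d,m$.

\subsection{Lower Bounds for NTK Regression}
\begin{condition}\label{cond:lower}
One of the following holds.
\begin{itemize}
\item {\bf Case 1.} $\eta=0$.
\item {\bf Case 2.} $0<\eta\le1/1600$, $\lambda\le1$, $6\le n\le d^2/36$ and $W\succeq I/4$.
\end{itemize}
\end{condition}

Case 1 is the unrestricted problem. Case 2 serves to show that our dependence on $\eta$ is sharp as well, and its restrictions are mild. An admissible dataset with $\eta>0$ exists only if $n\le d(d+1)/2$. For $\lambda>1$, the value of $\eta$ affects our bounds only by a constant. For Gaussian weights with $m\ge9(\sqrt d+t)^2$, the normalized $W$ satisfies $W\succeq I/4$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{v12}.

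\begin{lemma}[Lower bounds, proved in Section~\ref{app:lower}]\label{lem:lower}
Under Condition~\ref{cond:lower},
\begin{align*}
E_{\rm unif}\ge\frac{cR}n\min\{1,\tau\sqrt{d\ell}\},\qquad E_{\rm pt}\ge\frac{cR}n\min\{1/\sqrt\ell,\tau\sqrt\ell\}.
\end{align*}
\end{lemma}

\subsection{Main Theorem}
\begin{theorem}[Optimal private NTK regression]\label{thm:main}
There are absolute constants $C,c_1>0$ such that, under Condition~\ref{cond:standing} and for every width and choice of weights,
\begin{align*}
E_{\rm unif}\le\frac Cn\min\Big\{R,\frac{\beta S\sqrt{d\ell}}\epsilon\Big\},\qquad\text{and}\qquad E_{\rm pt}\le\frac{C\beta S\sqrt\ell}{n\epsilon}\quad\text{if }\tau\ell\le c_1.
\end{align*}
Under Condition~\ref{cond:lower}, and in particular whenever $\eta=0$, both bounds are tight up to an absolute constant.
\end{theorem}
\begin{proof}
Take $\gamma=1/50$ and $c_1=c_0/3$. If $\ell<d$, apply Part 1 of Lemma~\ref{lem:utility}. If $\ell=d$ and $\tau d\le c_1$, apply Part 2, noting that $d+\log50\le3d$. The zero function always has uniform error $R/n$, by Fact~\ref{fact:param} and \eqref{eq:basic}. This gives the first term of the minimum and covers the case $\ell=d$, $\tau d>c_1$. Tightness is Lemma~\ref{lem:lower}.
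\end{proof}

\begin{remark}[Comparison with earlier bounds]
The condition on $\beta$ in \cite{gls+24} gives $\tau\ell=O(1/n)$, because $N\ge\eta$. Their range is therefore covered by the pointwise statement once $n$ exceeds a constant. For $\delta>0$, Part 1 of Lemma~\ref{lem:utility} improves \eqref{eq:old} with no condition on $\tau$.

For $\delta=0$, consider Euclidean output perturbation \cite{cms11}, calibrated to our sensitivity bound. Its noise has a uniform direction in $\Sym$ and norm of order $d^2\tau R$. For $W=I$, its pointwise and uniform errors have orders $d\tau R/n$ and $d^{3/2}\tau R/n$. Part 2 of Lemma~\ref{lem:utility} improves both by $\sqrt d$.
\end{remark}

\section{Technical Overview}\label{sec:overview}

Section~\ref{sec:ov_gauss} treats approximate DP, Section~\ref{sec:ov_pure} treats pure DP, and Section~\ref{sec:ov_lower} outlines the lower bounds.

\subsection{Approximate DP by Output Perturbation}\label{sec:ov_gauss}

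The usual stability bound for $\theta_\D$ has order $\beta(1+R)/\lambda$. It is sharp for large $\lambda$ but loses a factor $\lambda^{-1/2}$ for small $\lambda$. For small $\lambda$, we instead view $\Phi^\top(K+\lambda I)^{-1}$ as a Lipschitz function of the singular values of $\Phi$. Let $K\vee\eta$ be $K$ with each eigenvalue below $\eta$ raised to $\eta$. Using this matrix gives sensitivity $O(\beta S)$ on all datasets and changes nothing on admissible ones.

\begin{algorithm}[!ht]
\caption{NTK regression under approximate DP, with the noise of \cite{hrw13}}\label{alg:gauss}
\begin{algorithmic}[1]
\State $\ov\theta_\D\gets\Phi^\top((K\vee\eta)+\lambda I)^{-1}Y$ if $\Lambda\le2$, and $\ov\theta_\D\gets\theta_\D$ otherwise
\State Draw a standard Gaussian element $Z$ of $\Sym$, and set $s_0\gets48\tau R\sqrt{8\log(\epsilon/\delta)}$
\State \Return $\wt f=\langle\ov\theta_\D+s_0Z,\phi(\cdot)\rangle/n$
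\end{algorithmic}
\end{algorithm}

\subsection{Pure DP by Perturbing the Optimality Conditions}\label{sec:ov_pure}

For a matrix $\Pi\in\R^{n'\times n}$, consider the following linear system in $(M,\alpha)\in\Sym\times\R^{n'}$:
\begin{align}\label{eq:system}
M-\sum_{i=1}^n(\Pi^\top\alpha)_ix_ix_i^\top=u,\qquad \Pi\big(p_M(x_i)-y_i\big)_{i\le n}+\lambda\alpha=v.
\end{align}
For $\Pi=I$, $u=0$ and $v=0$, its solution is $(M_\D,\alpha_\D)$. At a fixed $(M,\alpha)$, moving one record changes the first left-hand side by a matrix of rank at most two, and the second in one coordinate. So we let $v$ have Laplace coordinates, and we let $u$ be a multiple of
\begin{align}\label{eq:U}
U=\frac12\sum_{j=1}^{d+1}(g_jg_j^\top-g_j'g_j'^\top),\qquad g_j,g_j'\sim\mathcal N(0,I_d)\text{ independently}.
\end{align}
The log-density of $U$ is $1$-Lipschitz in nuclear norm, yet each unit linear functional of $U$ has size only $O(\sqrt d)$. The latter property survives the data-dependent linear map that solves \eqref{eq:system}.

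The changes in the two equations are proportional to $\|\alpha\|_\infty$ and $1+\|T(M)\|$, so we reject solutions for which these are large. Conditioning on acceptance also cancels the Jacobian of the system. For very large $n$, the test on $\|\alpha\|_\infty$ would cost a factor $\log n$. We avoid this by compressing the equations with a \emph{CountSketch} \cite{cw13}: a matrix with independent columns, each containing one uniform sign in a uniform row and zeros elsewhere.

\begin{algorithm}[!ht]
\caption{NTK regression under pure DP, with failure probability $\gamma$}\label{alg:pure}
\begin{algorithmic}[1]
\State $s_1\gets96\tau R$ and $n_0\gets\lceil8d^4/(\gamma\tau^2)\rceil$
\State $s_2\gets28\beta R/\epsilon$ if $\Lambda\le2$, and $s_2\gets0$ otherwise
\State If $\eta=0$, $\Lambda\le2$ and $n>n_0$, draw a CountSketch $\Pi$ with $n'=n_0$ rows; otherwise $\Pi\gets I$, $n'\gets n$
\Repeat
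\State Draw $U$ from \eqref{eq:U}, and $V\in\R^{n'}$ with independent coordinates of density $e^{-|z|}/2$
\State Solve \eqref{eq:system} for $(M,\alpha)$ with $u=s_1U$ and $v=s_2V$
\Until{$\|T(M)\|\le3R$, and either $\Lambda>2$ or $\|\alpha\|_\infty\le3R/\sqrt\Lambda$}
\State \Return $\wt f=p_M/n$
\end{algorithmic}
\end{algorithm}

\subsection{Lower Bounds by Moving Records into Unused Coordinates}\label{sec:ov_lower}

We construct a dataset that leaves a third of the coordinates unused, and in which some records have dual coefficient $\Omega(S)$. Moving these records into the unused coordinates changes $K$ only at second order, so their coefficients hardly change. The predictor changes at first order: it reveals the sum of the displacements, multiplied by $\Omega(S)$. This remains valid up to total displacement $\Omega(N)$. An accurate release therefore gives a private mean estimator, which fingerprinting rules out.

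\section{Discussion}\label{sec:discussion}

\noindent{\bf Why release the whole predictor?}
The noise in \cite{gls+24} does not depend on the test point, so one run serves any number of predictions. Our definitions keep this feature. If only one prediction is needed, at a point known in advance, Laplace noise and Lemma~\ref{lem:sens} give error $O(\tau R/n)$ under pure DP.

\medskip\noindent{\bf What does pure privacy cost?}
The optimal uniform error depends on $\delta$ only through $\ell$. Once $\delta\le\epsilon e^{-d}$, setting $\delta=0$ costs only a constant factor. As usual, the guarantee concerns the output; the number of trials in Algorithm~\ref{alg:pure} is not released.

\medskip\noindent{\bf What remains open?}
We do not determine $E_{\rm pt}$ when $\tau\ell$ is large. For $\eta>0$, the lower bounds are proved only in Case 2 of Condition~\ref{cond:lower}. All bounds are for the worst admissible dataset, and particular datasets may allow less noise. Finally, the Wishart noise relies on the quadratic activation.

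\section{Conclusion}\label{sec:conclusion}

We determined the optimal uniform error of private quadratic NTK regression under pure and approximate DP, at every width and ridge parameter. We also determined the optimal pointwise error in the range studied by \cite{gls+24} and well beyond it. Extending these rates to other activations is a natural next step.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Section~\ref{app:tools} collects tools, including the properties of the noise \eqref{eq:U}. Section~\ref{app:sens} solves the system \eqref{eq:system} and bounds sensitivities. Sections~\ref{app:dp}, \ref{app:utility} and~\ref{app:lower} prove the privacy, utility and lower bound lemmas.

\section{Basic Tools}\label{app:tools}

\subsection{Probability Tools}

\begin{lemma}[Density of the Wishart difference]\label{lem:density}
The matrix $U$ in \eqref{eq:U} has a positive density $\pi$ on $\Sym$, and $\pi(Z+Q)\ge e^{-\|Q\|_*}\pi(Z)$ for all $Z,Q\in\Sym$.
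\end{lemma}
\begin{proof}
A Wishart matrix with $k\ge d$ degrees of freedom and scale $\Sigma$ has density proportional to $\det(A)^{(k-d-1)/2}e^{-\tr(\Sigma^{-1}A)/2}$ on $A\succ0$ \cite[Theorem 3.2.1]{m82}. For $k=d+1$ and $\Sigma=I/2$, this is $e^{-\tr A}$. Hence
\begin{align*}
\pi(Z)\propto\int e^{-\tr A-\tr(A+Z)}\,\mathbf 1[A\succ0,\ A+Z\succ0]\,\mathrm dA,
\end{align*}
which is finite and positive. Substituting $A+Z$ for $A$ shows that $\pi$ is even.

Let $Q\succeq0$. Replacing $Z$ by $Z+Q$ enlarges the domain and multiplies the integrand by $e^{-\tr Q}$, so $\pi(Z+Q)\ge e^{-\tr Q}\pi(Z)$. By evenness, $\pi(Z-Q)=\pi(-Z+Q)\ge e^{-\tr Q}\pi(Z)$ too. For general $Q$, apply these inequalities to its positive and negative parts, whose traces sum to $\|Q\|_*$.
\end{proof}

\begin{lemma}[Tails of the noise]\label{lem:tail}
Let $U,V$ be as in Algorithm~\ref{alg:pure}, and fix $\|Q\|_F\le1$, $\|a\|_2\le1$ and $t>0$. Each of $|\langle U,Q\rangle|$ and $|\langle V,a\rangle|$ exceeds $2\sqrt{(d+1)t}+4t$ with probability at most $2e^{-t}$.
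\end{lemma}
\begin{proof}
Let $q_s$ be the eigenvalues of $Q$. For $|\zeta|\le1/2$,
\begin{align*}
\E e^{\zeta\langle U,Q\rangle}=\prod_s(1-\zeta^2q_s^2)^{-(d+1)/2},\qquad \E e^{\zeta\langle V,a\rangle}=\prod_i(1-\zeta^2a_i^2)^{-1}.
\end{align*}
Both are at most $e^{(d+1)\zeta^2}$, since $(1-z)^{-1}\le e^{2z}$ on $[0,1/4]$. Apply Markov's inequality with $\zeta=\pm\min\{\sqrt{t/(d+1)},1/2\}$.
\end{proof}

The next lemma is the standard second-moment bound for CountSketch; see \cite{nn13}.

\begin{lemma}[Subspace embedding]\label{lem:embed}
Let $\Pi$ be a CountSketch with $n_0\ge8d^4/(\gamma\tau^2)$ rows. Fix a subspace of $\R^n$ of dimension at most $d^2$. With probability at least $1-\gamma/4$, all $a,b$ in it satisfy $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\tau\|a\|_2\|b\|_2$.
\end{lemma}
\begin{proof}
The matrix $\Pi^\top\Pi-I$ has zero diagonal. Its entries above the diagonal are centered and uncorrelated, with variance $1/n_0$. For unit vectors $a,b$, this gives
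\begin{align*}
\E(a^\top(\Pi^\top\Pi-I)b)^2=\frac1{n_0}\sum_{i<j}(a_ib_j+a_jb_i)^2\le\frac2{n_0}.
\end{align*}
If the columns of $Q$ are an orthonormal basis of the subspace, then $\E\|Q^\top(\Pi^\top\Pi-I)Q\|_F^2\le2d^4/n_0\le\gamma\tau^2/4$. Markov's inequality completes the proof.
\end{proof}

\subsection{Basic Algebra Tools}

\begin{fact}[Nets, {\cite[Lemmas 5.2 and 5.4]{v12}}]\label{fact:net}
There is a set of at most $9^d$ unit vectors such that $\|A\|\le2\max_x|x^\top Ax|$ for all $A\in\Sym$, where $x$ ranges over the set.
\end{fact}

\begin{fact}[\cite{k85}]\label{fact:lip}
If $\psi:\R\to\R$ is $L$-Lipschitz and $A,A'$ are symmetric, then $\|\psi(A)-\psi(A')\|_F\le L\|A-A'\|_F$.
\end{fact}
\begin{proof}
For orthonormal eigenpairs $(a_i,u_i)$ and $(a_j',u_j')$, the square of the left side is $\sum_{i,j}(\psi(a_i)-\psi(a_j'))^2\langle u_i,u_j'\rangle^2$. Compare with the same identity for $\psi(s)=s$.
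\end{proof}

\begin{fact}[Parameters]\label{fact:param}
The following hold.
\begin{itemize}
\item {\bf Part 1.} If $\D$ is admissible, then $\|\theta_\D\|_F\le R$.
\item {\bf Part 2.} If $\Lambda\le2$, then $R=\sqrt{n/\Lambda}\ge1$ and $R/\sqrt\Lambda\le\sqrt2S$.
\item {\bf Part 3.} If $\Lambda>2$, then $(1+R)/\lambda\le4S$, and $\|\theta_\D\|_F\le2R$ for every $\D$.
\end{itemize}
\end{fact}
\begin{proof}
For Part 1, we have $\|\theta_\D\|_F^2=\alpha_\D^\top K\alpha_\D\le Y^\top(K+\lambda I)^{-1}Y\le n/\Lambda$, and also $\|\theta_\D\|_F\le\|\Phi\|\|\alpha_\D\|_2\le n/\Lambda$. Part 2 follows from $\Lambda\le n$ and $N\le\sqrt{2\Lambda}$.

In Part 3, $\eta\le1$ gives $\lambda>\Lambda/2$. If $\Lambda\le n$, then $R\ge1$ and $S=R/\Lambda$. Otherwise $R\le1$ and $S=1/\Lambda$. The first claim follows in both cases. The second is the proof of Part 1 with $\Lambda/2$ in place of $\Lambda$.
\end{proof}

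\section{Sensitivity of NTK Regression}\label{app:sens}

We first express the solution of \eqref{eq:system} in terms of the noise.

\begin{lemma}[Solution of the perturbed system]\label{lem:solve}
Define the following operators:
\begin{itemize}
\item $\wt\Phi=\Pi\Phi$ and $H=(\wt\Phi\wt\Phi^\top+\lambda I)^{-1}$.
\item $J=\wt\Phi^\top H$ and $P=I-\wt\Phi^\top H\wt\Phi$.
\end{itemize}
Then \eqref{eq:system} has a unique solution for every $(u,v)$, and it satisfies
\begin{align}\label{eq:solution}
\alpha=H(\Pi Y+v)-J^\top T^{1/2}u,\qquad T^{1/2}M=J(\Pi Y+v)+PT^{1/2}u.
\end{align}
Moreover, $\|P\|\le1$ and $\|J\|^2\le\|H\|$.
\end{lemma}
\begin{proof}
The first equation of \eqref{eq:system} determines $M$ from $\alpha$ and gives $T^{1/2}M=\wt\Phi^\top\alpha+T^{1/2}u$. The second then reads $H^{-1}\alpha=\Pi Y+v-\wt\Phi T^{1/2}u$. This proves existence, uniqueness and \eqref{eq:solution}. Finally, $P=\lambda(\wt\Phi^\top\wt\Phi+\lambda I)^{-1}$ and $J^\top J=H-\lambda H^2\preceq H$.
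\end{proof}

For $\Pi=I$ and $v=0$, eliminating $\alpha$ turns \eqref{eq:system} into $F_\D(M)=u$, where
\begin{align*}
F_\D(M)=M-\frac1\lambda\sum_{i=1}^n(y_i-p_M(x_i))x_ix_i^\top.
\end{align*}
Thus $F_\D$ is an affine bijection of $\Sym$, and $F_\D(M_\D)=0$.

\begin{lemma}[Sensitivity of $F_\D$]\label{lem:F}
Let $\Lambda>2$, let $\D,\D'$ be neighbors, and let $\|T(M)\|\le3R$. Then $\|F_\D(M)-F_{\D'}(M)\|_*\le48\beta S$.
\end{lemma}
\begin{proof}
Only one summand changes. By \eqref{eq:basic}, its coefficient $y_i-p_M(x_i)$ has size at most $1+3R$ and changes by at most $\beta+6\beta R$. Therefore
\begin{align*}
\|F_\D(M)-F_{\D'}(M)\|_*\le\frac{2\beta(1+3R)+\beta(1+6R)}\lambda\le48\beta S,
\end{align*}
where the first step uses \eqref{eq:basic} and the second uses Part 3 of Fact~\ref{fact:param}.
\end{proof}

\begin{lemma}[Sensitivity of $\ov\theta_\D$]\label{lem:sens}
All neighbors $\D,\D'$ satisfy $\|\ov\theta_\D-\ov\theta_{\D'}\|_F\le48\beta S$.
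\end{lemma}
\begin{proof}
Suppose $\Lambda>2$, and put $u=F_\D(M_{\D'})=F_\D(M_{\D'})-F_{\D'}(M_{\D'})$. Fact~\ref{fact:param} gives $\|T(M_{\D'})\|\le2R$, so $\|u\|_F\le\|u\|_*\le48\beta S$ by Lemma~\ref{lem:F}. By \eqref{eq:solution}, $\theta_{\D'}-\theta_\D=PT^{1/2}u$, and the claim follows.

Suppose $\Lambda\le2$, and let $\psi(s)=s/(\max\{s^2,\eta\}+\lambda)$. Then $|\psi|\le\Lambda^{-1/2}$. The derivative is $1/\Lambda$ for $s^2<\eta$ and $(\lambda-s^2)/(s^2+\lambda)^2$ for $s^2>\eta$, so $\psi$ is $(1/\Lambda)$-Lipschitz. With $\ov J=\Phi^\top((K\vee\eta)+\lambda I)^{-1}$, we have
\begin{align*}
\psi\left(\begin{bmatrix}0&\Phi\\\Phi^\top&0\end{bmatrix}\right)=\begin{bmatrix}0&\ov J^\top\\\ov J&0\end{bmatrix}.
\end{align*}
Hence $\|\ov J\|\le\Lambda^{-1/2}$. Fact~\ref{fact:lip} and \eqref{eq:basic} give $\|\ov J-\ov J'\|_F\le2\beta/\Lambda$. Therefore
\begin{align*}
\|\ov JY-\ov J'Y'\|_F\le\frac{2\beta\sqrt n}\Lambda+\frac\beta{\sqrt\Lambda}\le\frac{3\beta R}{\sqrt\Lambda}\le3\sqrt2\beta S,
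\end{align*}
where the first step is the triangle inequality and the others use Part 2 of Fact~\ref{fact:param}.
\end{proof}

\section{DP Guarantees for NTK Regression}\label{app:dp}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
{\bf Algorithm~\ref{alg:gauss}.}
Let $L=\log(\epsilon/\delta)\ge1$ and $a=\|\ov\theta_\D-\ov\theta_{\D'}\|_F/s_0$. By Lemma~\ref{lem:sens}, $a\le\epsilon/\sqrt{8L}$. Under $\D$, the log-likelihood ratio of the two Gaussian laws is $Q=a^2/2+ag$ with $g\sim\mathcal N(0,1)$. For any event, its probability under $\D$ exceeds $e^\epsilon$ times its probability under $\D'$ by at most
\begin{align*}
\E(1-e^{\epsilon-Q})_+\le\E(Q-\epsilon)_+\le a\E(g-\sqrt{2L})_+\le ae^{-L}\le\delta,
\end{align*}
where the second step uses $a^2/2\le\epsilon/2$ and $a\sqrt{2L}\le\epsilon/2$, and the third uses $\E(g-z)_+\le e^{-z^2/2}$ for $z\ge0$.

{\bf Algorithm~\ref{alg:pure}.}
Condition on $\Pi$, which is independent of the data. We show that the accepted sample has a density proportional to a function $h_\D$, with $h_\D\le e^{\epsilon/2}h_{\D'}$ for all neighbors. The normalizing constants then also differ by a factor of at most $e^{\epsilon/2}$, which proves $(\epsilon,0)$-DP. In both cases below, a trial has a positive density and the acceptance region has nonempty interior, so the loop ends almost surely.

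Suppose $\Lambda>2$. Since $F_\D$ is an affine bijection, its Jacobian is constant in $M$, and we can take
\begin{align*}
h_\D(M)=\mathbf 1[\|T(M)\|\le3R]\cdot\pi(F_\D(M)/s_1).
\end{align*}
Lemmas~\ref{lem:density} and~\ref{lem:F} bound the ratio by $e^{48\beta S/s_1}=e^{\epsilon/2}$.

Suppose $\Lambda\le2$. Let $u_\D$ and $v_\D$ be the left-hand sides of \eqref{eq:system}. By Lemma~\ref{lem:solve}, the map $(M,\alpha)\mapsto(u_\D,v_\D)$ is an affine bijection. So we can take
\begin{align*}
h_\D(M,\alpha)=\mathbf 1\big[\|T(M)\|\le3R,\ \|\alpha\|_\infty\le3R/\sqrt\Lambda\big]\cdot\pi(u_\D/s_1)\,e^{-\|v_\D\|_1/s_2}.
\end{align*}
The region in the indicator does not depend on the data. Each column of $\Pi$ has a single nonzero entry, equal to $\pm1$. On the region, \eqref{eq:basic} and Part 2 of Fact~\ref{fact:param} therefore give
\begin{align*}
\|u_\D-u_{\D'}\|_*&\le6\beta R/\sqrt\Lambda\le6\sqrt2\beta S\le\epsilon s_1/4,\\
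\|v_\D-v_{\D'}\|_1&\le6\beta R+\beta\le7\beta R=\epsilon s_2/4.
\end{align*}
By Lemma~\ref{lem:density}, the ratio is again at most $e^{\epsilon/2}$.
\end{proof}

\section{Utility Guarantees for NTK Regression}\label{app:utility}

We first check that compression barely moves the solution.

\begin{lemma}[Effect of compression]\label{lem:sketch}
Suppose that:
\begin{itemize}
\item $\D$ is admissible and $\tau\le1/2$.
\item $\Pi$ is chosen by Algorithm~\ref{alg:pure}, and $H,J$ are as in Lemma~\ref{lem:solve}.
\end{itemize}
Then $\|H\|\le1/\Lambda$. With probability at least $1-\gamma/4$, we also have $\|J\Pi Y-\theta_\D\|_F\le\tau R$ and $\|\Pi Y\|_2\le2\sqrt n$.
\end{lemma}
\begin{proof}
This is immediate for $\Pi=I$. Otherwise $\Lambda=\lambda$, which gives $\|H\|\le1/\Lambda$, and $R=\sqrt{n/\lambda}$. Apply Lemma~\ref{lem:embed} to the span of $Y$ and the range of $\Phi$. Its dimension is at most $d(d+1)/2+1\le d^2$. The bound on $\|\Pi Y\|_2$ follows.

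Let $\Delta=J\Pi Y-\theta_\D$ and $b=Y-\Phi\theta_\D=\lambda\alpha_\D$. Then $\|b\|_2\le\sqrt n$ and $\Phi^\top b=\lambda\theta_\D$. Since $(\wt\Phi^\top\wt\Phi+\lambda I)J=\wt\Phi^\top$, we get
\begin{align*}
(\wt\Phi^\top\wt\Phi+\lambda I)\Delta=\Phi^\top(\Pi^\top\Pi-I)b.
\end{align*}
Taking the inner product with $\Delta$ and using Lemma~\ref{lem:embed} on both sides gives
\begin{align*}
(1-\tau)\|\Phi\Delta\|_2^2+\lambda\|\Delta\|_F^2\le\tau\sqrt n\,\|\Phi\Delta\|_2\le\tfrac12\|\Phi\Delta\|_2^2+\tfrac12\tau^2n.
\end{align*}
As $\tau\le1/2$, it follows that $\|\Delta\|_F\le\tau\sqrt{n/\lambda}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
{\bf Proof of Part 1.}
On an admissible dataset, $\ov\theta_\D=\theta_\D$. The error at $x$ is $s_0\langle Z,\phi(x)\rangle/n$, a centered Gaussian with standard deviation at most $s_0/n$. The Gaussian tail bound gives the pointwise claim. The error is a quadratic form in $x$, so a union bound over the set in Fact~\ref{fact:net} gives the uniform claim.

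{\bf Proof of Part 2.}
Fix $\Pi$ in the event of Lemma~\ref{lem:sketch}, and let $(M,\alpha)$ be the first trial. By Fact~\ref{fact:param}, $s_2/\sqrt\Lambda\le40\tau R$. Hence, by Lemma~\ref{lem:tail}, for fixed $\|Q\|_F\le1$, $\|a\|_2\le\Lambda^{-1/2}$ and $z>0$,
\begin{align}\label{eq:noise}
\Pr\big[|\langle u,Q\rangle+\langle v,a\rangle|>C\tau R(\sqrt{dz}+z)\big]\le4e^{-z}.
\end{align}
By \eqref{eq:solution},
\begin{align*}
p_M(x)-p_{M_\D}(x)=\langle J\Pi Y-\theta_\D,\phi(x)\rangle+\langle u,T^{1/2}P\phi(x)\rangle+\langle v,J^\top\phi(x)\rangle.
\end{align*}
The first term has size at most $\tau R$. The other two are covered by \eqref{eq:noise}, because $\|P\|\le1$ and $\|J\|\le\Lambda^{-1/2}$. Taking $z=\log(16/\gamma)$ gives the pointwise bound for this trial, except with probability $\gamma/4$. Taking $z=\log(16\cdot9^d/\gamma)$ and using Fact~\ref{fact:net} gives, except with probability $\gamma/4$,
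\begin{align*}
\|T(M-M_\D)\|=\sup_\Ball|p_M-p_{M_\D}|\le C\tau R(d+t).
\end{align*}
For small $c_0$ this is at most $R$, so $\|T(M)\|\le2R$. If $\Lambda>2$, the trial is accepted.

Let $\Lambda\le2$. We have $n'\le n_0$: for $\eta=0$ this holds by construction, and for $\eta>0$ admissibility forces $n\le d^2\le n_0$. By \eqref{eq:solution},
\begin{align*}
\sqrt\Lambda(\alpha-H\Pi Y)_j=\langle u,-\sqrt\Lambda\,T^{1/2}Je_j\rangle+\langle v,\sqrt\Lambda He_j\rangle,
\end{align*}
which is again covered by \eqref{eq:noise}. Take $z=\log(16n_0/\gamma)=O(d+t+\log(1/\tau))$ and a union bound over $j$. Except with probability $\gamma/4$,
\begin{align*}
\sqrt\Lambda\|\alpha-H\Pi Y\|_\infty\le C\tau R(d+t+\log(1/\tau))\le C(c_0+\sqrt{c_0})R\le R,
\end{align*}
where the second step uses $\tau\log(1/\tau)\le\sqrt\tau$ and the third holds for small $c_0$. Since $\|H\Pi Y\|_\infty\le2\sqrt n/\Lambda=2R/\sqrt\Lambda$, the trial is accepted. The four failure probabilities sum to $\gamma$.
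\end{proof}

\section{Lower Bounds for NTK Regression}\label{app:lower}

Section~\ref{app:base} constructs datasets with large dual coefficients, and Section~\ref{app:move} perturbs them. Section~\ref{app:finger} recalls fingerprinting, and Section~\ref{app:reduce} gives the reduction. Throughout, let
\begin{align*}
r=\max\{1,\lfloor N/4\rfloor\},\qquad \varrho=\min\{1,\sqrt\Lambda\}.
\end{align*}
Checking $\Lambda\le1$ and $\Lambda>1$ separately gives
\begin{align}\label{eq:r}
r\varrho^2\le\Lambda,\qquad r\varrho\ge N/8,\qquad\text{and}\qquad\varrho=1\text{ if }r>1.
\end{align}

\subsection{Datasets with Large Dual Coefficients}\label{app:base}

\begin{lemma}[Base dataset]\label{lem:base}
Under Condition~\ref{cond:lower}, there are a set $\mathcal I$ of at most $2d/3$ coordinates and an admissible dataset with labels $\pm1$ such that:
\begin{itemize}
\item Every covariate is supported on $\mathcal I$.
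\item The first $r$ records have a common covariate $x_*$ with $\|x_*\|_2^2\le1/2$, and a common dual coefficient $\alpha_*\ge cS$.
\item Some unit vector $a$ supported on $\mathcal I$ has $a^\top x_*=1/2$ and $a^\top Wx_*=\nu/2$, with $\nu\ge1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Case 1.}
Here $\Lambda=\lambda$. Take $\mathcal I=\{1,2\}$, $a=e_1$ and $\nu=1$. For $|z|\le1/4$, define
\begin{align*}
x^\pm(z)=\pm\frac12e_1+\frac{2z}{\sqrt{1+\mu_2}}e_2.
\end{align*}
These points have squared norm at most $1/2$. The kernel is unchanged when both superscripts are flipped, and
\begin{align*}
\K(x^+(z),x^+(z'))-\K(x^+(z),x^-(z'))=2zz'.
\end{align*}
Let $p=\lfloor n/2\rfloor-r$. Since $r\le\lfloor n/4\rfloor$, we have $p\ge n/5$. Let $b=\min\{1,\sqrt{\lambda/n}\}/4$, and let the vector $z$ consist of $r$ entries $-\varrho/4$ followed by $p$ entries $b$. Use the records $(x^+(z_j),1)$ followed by the records $(x^-(z_j),-1)$. If $n$ is odd, add $(0,1)$, whose kernel row is zero.

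The dual coefficients of the two groups are $h$ and $-h$, where $(2zz^\top+\lambda I)h=\mathbf 1$. For $j\le r$,
\begin{align*}
h_j=\frac1\lambda\Big(1-\frac{2z_j\sum_iz_i}{\lambda+2\|z\|_2^2}\Big)
=\frac{\lambda+2pb^2+\varrho pb/2}{\lambda(\lambda+2\|z\|_2^2)}
\ge\frac1{2\lambda}+\frac{\varrho\min\{n,\sqrt{n\lambda}\}}{80\lambda^2}\ge\frac S{80}.
\end{align*}
The first step is the Sherman--Morrison formula. The third uses $p\ge n/5$ and $\|z\|_2^2\le\lambda/8$, which follows from \eqref{eq:r}. The last uses the second summand for $\lambda\le n$ and the first for $\lambda>n$.

{\bf Case 2.}
Here $r=1$. Let $\kappa=\min\{10\sqrt\Lambda,1/4\}$, so that $100\eta\le\kappa^2\le100\Lambda$ and $\lambda\le16\kappa^2$. Let $p=2\lfloor\sqrt{n-2}/2\rfloor$. This is an even integer, at least $2$, between $\sqrt{n-2}/2$ and $\sqrt{n-2}$. Let $\mathcal I$ be the disjoint union of a set $\mathcal I_1$ of size $p$, a set $\mathcal I_2$ of size $\lceil(n-2)/p\rceil\ge p$, and one coordinate $o$. Then $|\mathcal I|\le3\sqrt n+2\le4\sqrt n\le2d/3$.

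Let $a$ and $b$ be unit vectors supported in $\mathcal I_1$ and $\mathcal I_2$ respectively, each with $p$ entries $\pm p^{-1/2}$ that sum to zero. Choose $n-2$ distinct pairs $(s,t)\in\mathcal I_1\times\mathcal I_2$, including all $p^2$ pairs with $a_sb_t\ne0$. The covariates are
\begin{align*}
x_\pm=\pm a/2+z,\quad\text{where }z=\kappa(b+e_o),\qquad\text{and}\qquad x_{st}=\sqrt\kappa(e_s+e_t).
\end{align*}
All have squared norm at most $1/2$. Take $x_*=x_+$ and $\nu=a^\top Wa\ge1/4$.

We check admissibility. For $h\in\R^n$, let $M=\sum_ih_ix_ix_i^\top$, that is,
\begin{align}\label{eq:Mh}
M=\sum_{(s,t)}h_{st}x_{st}x_{st}^\top+(h_++h_-)\Big(\frac{aa^\top}4+zz^\top\Big)+(h_+-h_-)\frac{az^\top+za^\top}2.
\end{align}
The entries in $\mathcal I_1\times\{o\}$ give $|h_+-h_-|\le2\|M\|_F/\kappa$. The off-diagonal entries in $\mathcal I_1\times\mathcal I_1$ have norm $|h_++h_-|\sqrt{1-1/p}/4$, so $|h_++h_-|\le6\|M\|_F$. The last two terms of \eqref{eq:Mh} thus have total norm at most $5\|M\|_F$, and the first has norm at most $6\|M\|_F$. The $(s,t)$ and $(t,s)$ entries of the first term are $\kappa h_{st}$, so $\sum h_{st}^2\le18\|M\|_F^2/\kappa^2$. Altogether $\|h\|_2^2\le25\|M\|_F^2/\kappa^2$. Since $W\succeq I/4$,
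\begin{align*}
h^\top Kh=\langle M,T(M)\rangle\ge\|M\|_F^2/4\ge\kappa^2\|h\|_2^2/100\ge\eta\|h\|_2^2.
\end{align*}

It remains to choose the labels. Let $Q_0=ae_o^\top+e_oa^\top$, $Q_1=ab^\top+ba^\top$ and $q_i=\langle Q_i,T(Q_i)\rangle\in[1/2,2]$. Set
\begin{align*}
\zeta=1+\frac{q_0+2\lambda/\kappa^2}{q_1}\in[1,69],\qquad h_\pm=\pm1,\qquad h_{st}=-\zeta a_sb_t.
\end{align*}
Because $a$ and $b$ each sum to zero, \eqref{eq:Mh} becomes $M=\kappa Q_0+\kappa(1-\zeta)Q_1$. We have $(Kh)_i=p_M(x_i)$, and $T$ acts entrywise. Hence
\begin{align*}
((K+\lambda I)h)_\pm&=\pm\Big(\frac{\kappa^2}2(q_0+(1-\zeta)q_1)+\lambda\Big)=0,\\
((K+\lambda I)h)_{st}&=\big(\kappa^2(1-\zeta)(\mu_s+\mu_t)-\lambda\zeta\big)a_sb_t.
\end{align*}
So $\|(K+\lambda I)h\|_\infty\le C\Lambda/\sqrt n$. Let $g$ be the row of $(K+\lambda I)^{-1}$ belonging to $x_+$. Let the labels be the signs of its entries, with $+1$ at zeros. Then $\alpha_*=\|g\|_1$, and
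\begin{align*}
1=h_+=g^\top(K+\lambda I)h\le\alpha_*\cdot C\Lambda/\sqrt n.
\end{align*}
Since $S\le\sqrt n/\Lambda$, this gives $\alpha_*\ge cS$.
\end{proof}

\subsection{Moving Records into Unused Coordinates}\label{app:move}

\begin{lemma}[Effect of displacements]\label{lem:move}
Start from the dataset of Lemma~\ref{lem:base}, and suppose that:
\begin{itemize}
\item $r'\le r$, and $v_1,\dots,v_{r'}$ are supported outside $\mathcal I$ with $\|v_j\|_2\le\varrho/20$.
\item The $j$-th covariate is replaced by $x_*+v_j$ for each $j\le r'$.
\end{itemize}
Then the new dataset, with kernel matrix $K'$, is admissible. There is a vector $b$ in the span of the $v_j$ such that
\begin{align}\label{eq:b}
\Big\|b-\alpha_*\sum_jv_j\Big\|_2\le\frac{\alpha_*r'}{200}\max_j\|v_j\|_2,
\end{align}
and such that every unit vector $\xi$ supported outside $\mathcal I$ satisfies
\begin{align}\label{eq:read}
nf_{K'}^*\Big(\frac{a+\xi}{\sqrt2}\Big)-nf_{K'}^*\Big(\frac{a-\xi}{\sqrt2}\Big)=\frac12\xi^\top(\nu I+W)b.
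\end{align}
\end{lemma}
\begin{proof}
The moved points remain in $\Ball$. Since $W$ is diagonal, $K'-K$ vanishes outside its leading $r'\times r'$ block. In that block,
\begin{align*}
(K'-K)_{ij}=(x_*^\top Wx_*)v_i^\top v_j+\|x_*\|_2^2\,v_i^\top Wv_j+\K(v_i,v_j).
\end{align*}
This is a sum of Gram matrices, so $K'\succeq K\succeq\eta I$. Each entry has size at most $2(\varrho/20)^2$, so $\|K'-K\|\le\Lambda/200$ by \eqref{eq:r}.

The old and new dual vectors satisfy $\alpha'-\alpha=-(K'+\lambda I)^{-1}(K'-K)\alpha$. Only the first $r'$ entries of $\alpha$ enter this product, so $\|\alpha'-\alpha\|_2\le\alpha_*\sqrt{r'}/200$. With $b=\sum_{j\le r'}\alpha_j'v_j$, the Cauchy--Schwarz inequality gives \eqref{eq:b}.

The unmoved records contribute equally to the two terms of \eqref{eq:read}. For a moved record,
\begin{align*}
\K\Big(\frac{a\pm\xi}{\sqrt2},x_*+v_j\Big)=\frac12\Big(\frac\nu2\pm\xi^\top Wv_j\Big)\Big(\frac12\pm\xi^\top v_j\Big).
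\end{align*}
The two values differ by $\xi^\top(\nu I+W)v_j/2$. Summing with weights $\alpha_j'$ proves \eqref{eq:read}.
\end{proof}

\subsection{Fingerprinting}\label{app:finger}

The following is the argument of \cite{dss+15,bsu17}. We include its proof to track the dependence on a large privacy parameter $L$.

\begin{lemma}[Private means]\label{lem:finger}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $k=q=L=1$ and $\delta_0\le1/2$.
\item[(b)] $L\ge1$, $1\le q\le\sqrt{k/L}/16$ and $\delta_0\le\sqrt{L/k}$.
\end{itemize}
Let $\mathcal A:(\{\pm1\}^k)^q\to[-1,1]^k$ be $(L,\delta_0)$-DP under replacement of one row. Then some input $z$, with row average $\ov z$, has $\E\|\mathcal A(z)-\ov z\|_1>k/6$.
\end{lemma}
\begin{proof}
Assume the contrary. In case (a), the variable $(1+\mathcal A)/2\in[0,1]$ has mean at least $11/12$ on input $1$ and at most $1/12$ on input $-1$. Privacy gives $11/12\le e/12+1/2$, which is false.

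In case (b), draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw independent signs $z_{it}$ with means $p_t$. Let $h_t(p_t)=\E[\mathcal A_t\mid p_t]$. Differentiating the law of column $t$ gives
\begin{align*}
(1-p_t^2)h_t'(p_t)=\E\Big[\mathcal A_t\sum_i(z_{it}-p_t)\ \Big|\ p_t\Big].
\end{align*}
With $Z_i=\langle\mathcal A(z),z_i-p\rangle$, it follows that
\begin{align*}
\sum_{i=1}^q\E Z_i=2\E\langle p,\mathcal A(z)\rangle\ge2\E\langle p,\ov z\rangle-\frac k3=\frac k3,
\end{align*}
where the first step is integration by parts, the second uses the assumed accuracy, and the third uses $\E p_t^2=1/3$.

Let $z'$ be $z$ with row $i$ resampled. Given $p$, the output $\mathcal A(z')$ is independent of $z_i$. Hoeffding's inequality gives $\Pr[\langle\mathcal A(z'),z_i-p\rangle>s]\le e^{-s^2/(2k)}$. Applying privacy conditionally on $(p,z,z')$ gives $\Pr[Z_i>s]\le e^{L-s^2/(2k)}+\delta_0$. Since $Z_i\le2k$,
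\begin{align*}
\E Z_i\le\int_0^{2k}\Pr[Z_i>s]\,\mathrm ds\le\sqrt{2kL}+\int_0^\infty e^{-s^2/(2k)}\,\mathrm ds+2k\delta_0\le5\sqrt{kL}.
\end{align*}
Thus $k/3\le5q\sqrt{kL}\le5k/16$, a contradiction.
\end{proof}

\subsection{Reduction from Private Means}\label{app:reduce}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Set $L=\max\{1,\ell/1000\}$, $G=\lfloor L/\epsilon\rfloor\ge L/(2\epsilon)$ and $\delta_0=\delta e^L/\epsilon$. If $\delta>0$, then $\epsilon/\delta\ge12$ gives $L\le\frac12\log(\epsilon/\delta)$. In all cases,
\begin{align*}
\delta_0\le\sqrt{\delta/\epsilon}\le1/(2\sqrt d).
\end{align*}
So both conditions on $\delta_0$ in Lemma~\ref{lem:finger} hold for every $k\le d$. Let $k\le d-|\mathcal I|$ and $q$ satisfy (a) or (b); we choose them at the end. Identify $\R^k$ with $k$ coordinates outside $\mathcal I$.

{\bf Encoding.}
Let $r'=\min\{r,qG\}$ and $A=\min\{qG\beta/2,r'\varrho/40\}$. Given $z\in(\{\pm1\}^k)^q$, make $G$ copies of each vector $Az_i/(qG\sqrt k)$. Assign the $qG$ copies to $r'$ records as evenly as possible, by a fixed rule. Let $v_j$ be the sum of the copies assigned to record $j$. Each record receives at most $2qG/r'$ copies, so
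\begin{align*}
\|v_j\|_2\le2A/r'\le\varrho/20,\qquad\sum_jv_j=A\ov z/\sqrt k.
\end{align*}
Lemma~\ref{lem:move} therefore applies, and \eqref{eq:b} gives
\begin{align}\label{eq:signal}
\|b-\alpha_*A\ov z/\sqrt k\|_2\le\alpha_*A/100.
\end{align}
Replacing one copy moves one covariate by at most $2A/(qG)\le\beta$ and preserves the bound on $\|v_j\|_2$. Replacing a row of $z$ thus takes $G$ neighbor steps. By group privacy, an $(\epsilon,\delta)$-DP release $\wt f$ of the encoded dataset is $(L,\delta_0)$-DP as a function of $z$.

By \eqref{eq:r}, $r'\varrho\ge N/8$ if $r'=r$, and $r'\varrho=qG\ge qG\beta/2$ otherwise. Hence $A\ge(N/320)\min\{1,qL\tau\}$. Since $SN=R$,
\begin{align}\label{eq:amp}
\alpha_*A\ge cR\min\{1,qL\tau\}.
\end{align}

{\bf Decoding.}
Let $h(\xi)$ be the left side of \eqref{eq:read} with $\wt f$ in place of $f_{K'}^*$. From $h$ we form an estimate $\wh b\in\R^k$ of $b$. We let $\mathcal A(z)$ be $\sqrt k\,\wh b/(\alpha_*A)$, with each coordinate clipped to $[-1,1]$.

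Suppose the release has uniform error $E$. Fix a finite $\frac12$-net of the unit sphere of $\R^k$. Let $\wh b$ be the least-norm minimizer of $\max_\xi|h(\xi)-\xi^\top(\nu I+W)\wh b/2|$, where $\xi$ ranges over the net. With probability at least $49/50$, the vector $b$ achieves a value of at most $2nE$. In that event $\|(\nu I+W)(\wh b-b)/2\|_2\le8nE$, so $\|\wh b-b\|_2\le64nE$. Together with \eqref{eq:signal},
\begin{align*}
\frac1k\E\|\mathcal A(z)-\ov z\|_1\le\frac{64nE}{\alpha_*A}+\frac1{100}+\frac2{50}.
\end{align*}

Suppose instead that the release has pointwise error $E$. For each of the $k$ coordinates $t$, let $\wh b_t=2h(e_t)/(\nu+\mu_t)$. Then $|\wh b_t-b_t|\le16nE$ except with probability $2/50$, and
\begin{align*}
\frac1k\E\|\mathcal A(z)-\ov z\|_1\le\frac{16\sqrt k\,nE}{\alpha_*A}+\frac1{100}+\frac4{50}.
\end{align*}
By Lemma~\ref{lem:finger}, each of these right-hand sides exceeds $1/6$. With \eqref{eq:amp}, this gives
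\begin{align}\label{eq:final}
E_{\rm unif}\ge\frac{cR}n\min\{1,qL\tau\},\qquad E_{\rm pt}\ge\frac{cR}{n\sqrt k}\min\{1,qL\tau\}.
\end{align}

{\bf Choice of parameters.}
For the uniform bound with $d\ge1000$, take $k=d-|\mathcal I|\ge d/3$ and $q=\lfloor\sqrt{k/L}/16\rfloor$. Since $L\le d/1000$, we have $q\ge1$, so (b) holds and $qL\ge\sqrt{kL}/32\ge c\sqrt{d\ell}$. For $d<1000$, we have $L=1$ and $\sqrt{d\ell}<1000$, and we use (a).

For the pointwise bound with $\ell\ge1000$, take $q=1$ and $k=\lceil256L\rceil\le d/3$. Then (b) holds, and $k$ and $L$ both have order $\ell$. For $\ell<1000$, we have $L=1$ and $\ell=\Theta(1)$, and we use (a). In each case, \eqref{eq:final} gives the claimed bound.
\end{proof}

\end{document}
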